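\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{The optimal number of triggers for distributed optimization on time-varying directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In event-triggered distributed optimization, an agent announces a new value only occasionally, and its neighbors work with the last value announced. We determine how many such triggers are needed on a time-varying directed network of $m$ agents. For convex costs with bounded gradients and relative accuracy $\varepsilon$, the answer is $\min\{\varepsilon^{-2},m^{1/4}/\varepsilon\}$ triggers per agent, up to a factor $(\log m)^{3/4}$. It does not depend on the length of the connectivity window. Every time-triggered method needs order $m/\varepsilon$. We also show that the optimal number is about $m^{1/4}\sqrt{\kappa}\log(1/\varepsilon)$ for strongly convex costs with large condition number $\kappa$, and about $\sqrt m$ for exact averaging. The upper bounds combine network coding, a threshold rule and variance reduction. The lower bounds hold for all linear-span algorithms, with arbitrary triggering rules and unlimited message size and running time.
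\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, event-triggered communication, time-varying directed graph, communication complexity, lower bound.
\end{IEEEkeywords}

\section{Introduction}
In distributed optimization, each agent holds one term of a cost function, and the agents minimize the total cost by exchanging messages with their neighbors. In wireless and mobile networks the links are often one-way and change with time. The basic method for such networks is the gradient-push algorithm \cite{NO}, which is built on push-sum \cite{KDG}. A recent method that avoids the use of out-degrees is given in \cite{LSY}. In these methods every agent produces a new message at every step.

Event-triggered communication aims to reduce this load by letting an agent speak only when a local condition holds; see \cite{KCM,KHT,SLGC,Zhai} and the survey \cite{NGC}. Kim and Choi \cite{KC} brought this idea to gradient-push on time-varying directed graphs, and obtained the rate $O(\log T/\sqrt T)$ under summability conditions on the thresholds. They closed by asking which triggering rule minimizes communication, and how the answer depends on the connectivity and on the number of agents.

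The theorems of \cite{KC} bound the error but not the number of triggers, and on a switching graph the rule may save almost nothing. Take two agents joined by one edge whose direction alternates. At each step both push-sum weights move by half of the sender's weight. That weight is bounded below \cite[Lemma III.2]{KC} while the threshold tends to zero, so eventually both agents trigger at every step.

Known optimality results for time-varying networks count rounds. For costs with gradients bounded by $D$ and a minimizer of norm at most $R$, accuracy $\varepsilon$ takes order $Q=DR/\varepsilon$ rounds times a network factor \cite{AS,SBBLM}. Kovalev et al.\ \cite{KBGF} found this factor for time-varying gossip matrices, and it can be of order $m$ or more. In the dynamic network model of \cite{KLO}, Haeupler and Karger \cite{HK} showed that network coding delivers $m$ long vectors to all agents in $O(m)$ rounds. Ahmadi et al.\ \cite{AKKMP} proved a broadcast lower bound for algorithms that only forward tokens, in a model where messages are not retained. To our knowledge, no lower bound was known for general triggering rules in the setting of \cite{KC}. The best upper bound we can assemble from known tools is about $\min\{Q^2,\sqrt m\,Q\}$ triggers per agent, obtained by flooding each query of an optimal finite-sum method \cite{WS}.

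In this work we answer the question of Kim and Choi in the worst-case sense, up to a factor $(\log m)^{3/4}$. Table \ref{tab} summarizes the outcome. Event-triggering saves a factor of about $m^{3/4}$ over the best time-triggered method, and no rule saves more.

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Last announced value & Triggering & Triggers per agent\\
\midrule
not retained & arbitrary & $mBQ$\\
retained, as in \cite{KC} & time-triggered & $mQ$\\
retained, as in \cite{KC} & event-triggered & $m^{1/4}Q$\\
\bottomrule
\end{tabular}
\vspace{0.1cm}
\caption{Optimal orders for large $Q$, up to logarithms of $m$. Here $B$ is the length of the connectivity window.}
\label{tab}
\end{table}

There are two main new ingredients. The first is a protocol that computes an exact sum with about $\sqrt m$ triggers per agent and one vector per trigger. The second is a graph sequence on which every algorithm pays order $m$ triggers, on average, whenever a new vector leaves one of about $\sqrt m$ groups of agents. The other tools are borrowed: generic coding coefficients \cite{KM,HK}, gathering before flooding \cite{KP,HK}, the Katyusha iteration \cite{AZ}, and cost functions made of parallel split chains \cite{AS,WS,LZ}.

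Section II gives the model, the algorithms and the results. Section III analyzes the summation protocol, and Section IV derives the upper bounds for optimization. The lower bounds are proved in Section V.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf e_a$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $\log$ has base two. The positive constants $c_0,C_0$ and those in $O(\cdot)$ are absolute. We write
\[
\sigma=\big\lceil \sqrt m\,(\log m)^{3/2}\big\rceil .
\]

\section{Problem, algorithms, and main results}
\subsection{Problem statement}
The agents $\mathcal V=\{1,\dots,m\}$ want to solve
\[
\min_{x\in\R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),
\]
where $f_i$ is private to agent $i$. We suppose that there is a minimizer $x^*$ with $\|x^*\|\le R$, and put $f^*=f(x^*)$. We treat two classes of costs, the first of which is that of \cite{KC}.

\begin{ass}\label{lip}
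Each $f_i$ is convex and differentiable, and $\|\nabla f_i\|\le D$ on $\R^d$.
\end{ass}
\begin{ass}\label{smooth}
Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We set $\kappa=L/\mu$.
\end{ass}

At step $t=0,1,\dots$ the network is a directed graph $\mathcal G(t)$ on $\mathcal V$. We write $N_i^{\rm in}(t)$ for the in-neighbors of $i$, including $i$, and $d_i^{\rm out}(t)$ for its out-degree.

\begin{ass}\label{graph}
For every $k\ge0$, the union of $\mathcal G(kB),\dots,\mathcal G((k+1)B-1)$ is strongly connected.
\end{ass}

The agents know their labels, $m$, $B$, the target accuracy and the constants of the cost class. They do not know the graph sequence.

Agent $i$ has a \emph{register} $\hat x_i(t)$, initially empty, which displays its last announcement. An announcement is a finite list of vectors of $\R^d$ together with an arbitrary header. At step $t$, agent $i$ reads $(j,d_j^{\rm out}(t),\hat x_j(t))$ for all $j\in N_i^{\rm in}(t)$. It then either \emph{triggers} and chooses $\hat x_i(t+1)$, or keeps $\hat x_i(t+1)=\hat x_i(t)$. Its decisions may depend in any way on $i$, $t$, $f_i$, all that it has read, and a common random seed.

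Thus a new out-neighbor obtains the last announced value without a new trigger. This is the convention behind the update $\sum_j a_{ij}(t)\hat x_j(t)$ of \cite{KC}, and it is stated explicitly in \cite{SLGC}. Proposition \ref{compare} shows what happens without it.

As in \cite{AS,SBBLM,KBGF}, we impose a linear-span condition. Let $\M_i(t)$ be the smallest subspace that contains all vectors read by $i$ before step $t$ and is mapped into itself by $\nabla f_i$. The vectors in $\hat x_i(t)$ and the estimate $z_i(t)$ of agent $i$ must lie in $\M_i(t)$. This allows unlimited local gradient steps. It also allows proximal steps at any $x\in\M_i(t)$. Indeed, at the minimizer of $f_i+\frac L2\|\cdot-x\|^2$ over $\M_i(t)$, the gradient lies in $\M_i(t)$ and is orthogonal to it, so it vanishes. The algorithm of \cite{KC}, started at zero, belongs to this class for all stepsizes and thresholds.

Let $N(t)$ be the total number of triggers before step $t$, divided by $m$. An algorithm \emph{uses $N$ triggers} on a class of costs if, for every instance in every dimension, the following event has probability at least $1/2$:
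\begin{quote}
for every graph sequence satisfying Assumption \ref{graph}, there is a time $t$ with $N(t)\le N$ and $f(z_i(t))-f^*\le\varepsilon$ for all $i$.
\end{quote}
We denote by $N^*$ the infimum of such $N$ over all algorithms. Note that a successful seed must work for all graph sequences. For deterministic algorithms this is the usual worst-case requirement.

\subsection{Algorithms}
We call each window of Assumption \ref{graph} a \emph{round}. In our algorithms the registers change only between rounds. A \emph{flood} is a slot of $m$ rounds reserved for one agent. That agent displays a message stamped with the slot number, and every other agent copies it after first reading it.

Algorithm \ref{sum} computes a sum. It maintains a set $A$ of agents whose vectors add up to the answer, and shrinks this set repeatedly. It uses a fixed table of real coefficients $c_{i,r}$ and $c_{i,r}^{j,r'}$, with $i,j\in\mathcal V$ and $1\le r'<r\le m$ in the latter and $1\le r\le m$ in the former. The table depends only on $m$, and almost every table works.

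\begin{algorithm}
\caption{Event-triggered exact summation}\label{sum}
\begin{algorithmic}[1]
\REQUIRE Agent $i$ holds $v_i\in\R^d$. Set $A=\mathcal V$ and $\rho=\lceil\sqrt{m\log(2m)}\rceil$.
\WHILE{$|A|>\sqrt m$}
\STATE\label{code} Set $J=\lceil 2m/|A|\rceil$. In round $r=1,\dots,J$, agent $i$ notes the set $N_{i,r}$ of agents it reads, and displays
\begin{equation}\label{packet}
p_{i,r}=c_{i,r}v_i+\sum_{r'<r}\ \sum_{j\in N_{i,r'}}c_{i,r}^{j,r'}p_{j,r'} .
\end{equation}
\STATE\label{spread} Call $(i,N_{i,1},\dots,N_{i,J})$ the \emph{record} of $i$. For $\rho$ rounds, each agent displays all records it knows. Let $\mathcal R_i$ be the set that $i$ knows afterwards.
\FOR{$\tau=2^{\lfloor\log m\rfloor},\dots,4,2,1$}
\STATE\label{sweep} For $i=1,\dots,m$ in turn: if at least $\tau$ records of $\mathcal R_i$ have not been flooded, agent $i$ floods them in one message. Otherwise its slot stays silent.
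\ENDFOR
\STATE All agents compute $H$ and $(\lambda_h)_{h\in H}$ from Lemma \ref{shrink}. Each $h\in H$ replaces $v_h$ by $\sum_{a\in A}\lambda_h(a)v_a$, and the other agents set $v_i=0$. Set $A=H$.
\ENDWHILE
\STATE Each $a\in A$ floods $v_a$, and every agent adds these vectors.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{opt} is the Katyusha method \cite{AZ} with a free epoch length $n$. It is applied to $F=\frac1m\sum_iF_i$, where $F_i$ is $f_i$ or a smoothing of it, and $\nabla F_i$ is $L$-Lipschitz. All agents hold the same iterates.

\begin{algorithm}
\caption{Event-triggered accelerated method}\label{opt}
\begin{algorithmic}[1]
\REQUIRE A common point $x_0$ and integers $n,S\ge1$. Set $y=z=w_0=x_0$.
\FOR{$s=0,\dots,S-1$}
\STATE Set $\theta=2/(s+4)$ and compute $\nabla F(w_s)$ by Algorithm \ref{sum}.
\FOR{$n$ iterations}
\STATE Set $x=\theta z+\frac12w_s+(\frac12-\theta)y$.
\STATE A uniformly random agent $i$, drawn from the seed, floods $g=\nabla F_i(x)-\nabla F_i(w_s)+\nabla F(w_s)$.
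\STATE Update $z\leftarrow z-g/(3L\theta)$ and $y\leftarrow x-g/(3L)$.
\ENDFOR
\STATE Let $w_{s+1}$ be the average of the $n$ new values of $y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main results}
In all statements $m\ge128$ and $B\ge1$ are arbitrary. The first result concerns the cost class of \cite{KC}.

\begin{thm}\label{main}
Under Assumption \ref{lip}, with $Q=DR/\varepsilon\ge1$,
\[
c_0\min\{Q^2,\ m^{1/4}Q\}-1\ \le\ N^*\ \le\ C_0\min\{Q^2,\ m^{1/4}(\log m)^{3/4}Q\}.
\]
\end{thm}

The same exponent appears for strongly convex costs.

\begin{thm}\label{strong}
Under Assumption \ref{smooth}, with $\kappa\ge2$ and $\varepsilon\le\mu R^2/(16\kappa)$,
\[
c_0\,m^{1/4}\sqrt\kappa\,\log\frac{\mu R^2}{\varepsilon}-1\ \le\ N^*\ \le\ C_0\big(\sigma+\sqrt{\sigma\kappa}\big)\log\frac{\mu R^2}{\varepsilon}.
\]
For $\kappa\ge\sigma$, the upper bound is $O\big(m^{1/4}(\log m)^{3/4}\sqrt\kappa\log(\mu R^2/\varepsilon)\big)$.
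\end{thm}

For summation, we read the span condition with $f_i(x)=\langle v_i,x\rangle$.

\begin{thm}\label{average}
On every graph sequence satisfying Assumption \ref{graph}, the deterministic Algorithm \ref{sum} gives $\sum_iv_i$ to all agents with $O(\sigma)$ triggers per agent. Every algorithm for this task needs at least $c_0\sqrt m-1$ triggers per agent.
\end{thm}

The upper bounds hold for each single agent, and the running time is $O(m^2B)$ times the stated bound. Each announcement has at most one vector, a slot number, and $O(m^{5/2})$ bits of records that do not depend on $d$ or on the costs. The lower bounds hold for every seed, on sequences in which every $\mathcal G(t)$ is strongly connected and no out-degree ever changes.

For comparison we consider two restricted models. An algorithm is \emph{time-triggered} if its triggering times do not depend on the graph sequence. Registers are \emph{volatile} if they are emptied whenever the agent does not trigger.

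\begin{prop}\label{compare}
Let Assumption \ref{lip} hold and $Q\ge640$. For time-triggered algorithms, the optimal number of triggers lies between $c_0mQ$ and $C_0mQ\log m$. For arbitrary algorithms with volatile registers, it lies between $c_0mBQ$ and $C_0mBQ\log m$.
\end{prop}

\section{Properties of the summation protocol}
Assumption \ref{graph} is used only through the following fact.
\begin{equation}\label{cut}
\text{If $\emptyset\ne W\subsetneq\mathcal V$, then in each round some agent outside $W$ reads an agent of $W$.}
\end{equation}
Hence an item that is always displayed by all who know it is known to at least $\min\{r+1,m\}$ agents after $r$ rounds. In particular a flood reaches everyone with one trigger per agent. A silent slot costs nothing.

\begin{lem}\label{records}
Lines \ref{spread}--\ref{sweep} of Algorithm \ref{sum} give all records to all agents with $O(\sqrt{m\log m})$ triggers per agent.
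\end{lem}
\begin{proof}
Since $\rho\le m$, each record belongs to at least $\rho$ of the sets $\mathcal R_i$. When the sweep with threshold $\tau$ begins, every $\mathcal R_i$ has fewer than $2\tau$ unflooded records. This follows from $m<2\tau$ for the first sweep, and from the preceding sweep otherwise. By double counting, at most $2\tau m/\rho$ records are unflooded. Each flood removes at least $\tau$ of them, so the sweep has at most $2m/\rho$ floods. No record is left after the sweep with $\tau=1$. Each agent therefore triggers at most $\rho+(2m/\rho)\log(2m)$ times.
\end{proof}

We turn to line \ref{code}. Since $v_i=0$ for $i\notin A$, formula \eqref{packet} gives $p_{i,r}=\sum_{a\in A}\pi_{i,r}(a)v_a$. The coefficient vector $\pi_{i,r}\in\R^A$ is determined by the records and is polynomial in the table. Let $K_i\subseteq\R^A$ be spanned by the $\pi_{j,r}$ with $r\le J$ and $j\in N_{i,r}$, together with $\mathbf e_i$ if $i\in A$. Once it has all records, agent $i$ can form $\sum_a\lambda(a)v_a$ for any $\lambda\in K_i$.

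Fix $A$, the records and a set $H\subseteq\mathcal V$. The condition
\begin{equation}\label{rank}
\sum_{h\in H}K_h=\R^A
\end{equation}
says that one of finitely many minors is nonzero. If it holds for some table, then it holds outside the zero set of a nonzero polynomial. There are finitely many choices of $A$, records and $H$. So almost every table satisfies \eqref{rank} in all the cases where some table does, and we fix such a table. This is the genericity argument of \cite{KM,HK}. It lets us analyze a forwarding scheme that is designed with hindsight.

\begin{lem}\label{shrink}
Let $k=|A|\ge2$. The records determine a set $H$ with $|H|\le3k/4$ and vectors $\lambda_h\in K_h$ with $\sum_{h\in H}\lambda_h=\mathbf 1$.
\end{lem}
\begin{proof}
Replay the $J$ rounds with the following scheme. Each $v_a$, $a\in A$, is a token, which is initially \emph{live} and known only to $a$. At the start of a round every agent knows at most one live token. It displays that token, or zero if it has none. After the round, as long as some agent knows two live tokens, assign this pair to that agent and declare both tokens dead. Ties are broken by labels.

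Suppose that $\ell$ tokens are live at the end. The sets of agents that know them are disjoint, and by \eqref{cut} each has size at least $\min\{J+1,m\}$. So either $\ell\le1$ or $\ell(J+1)\le m$. In both cases $\ell\le k/2$.

Let $H$ consist of the agents that were assigned a pair and the original owners of the live tokens. Then $|H|\le(k-\ell)/2+\ell\le3k/4$, and every token is known to a member of $H$. The scheme is the special case of \eqref{packet} for a table of zeros and ones, and \eqref{rank} holds for that table. Hence \eqref{rank} holds for our table, and the $\lambda_h$ are found by solving a linear system.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{average}]
By Lemma \ref{records}, all agents compute the same $H$ and $\lambda_h$. The update preserves $\sum_iv_i$ because $\sum_h\lambda_h=\mathbf 1$, so the output is correct.

Each pass of the loop starts with $|A|>\sqrt m$ and multiplies $|A|$ by at most $3/4$. There are thus $O(\log m)$ passes, and the values of $J$ add up to at most $8\sqrt m+O(\log m)$. The records cost $O(\sqrt{m\log m})$ triggers per pass, and the final floods cost at most $\sqrt m$. The total is $O(\sigma)$ triggers per agent, in $O(m^2\log^2m)$ rounds.
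\end{proof}

\section{Convergence estimates}
Floods and sums are exact, so the iterates of Algorithm \ref{opt} do not depend on the graph sequence. By Markov's inequality, it suffices to make the expected error at most $\varepsilon/2$. We take $n=\sigma$, so that an epoch costs $O(n)$ triggers per agent.

The next lemma is a variant of the analysis in \cite{AZ}. We prove it because we need a free epoch length and a free comparison point.

\begin{lem}\label{kat}
Let each $F_i$ be convex with $L$-Lipschitz gradient, and let $e$ be a nonnegative function that differs from $F$ by a constant. For every $u\in\R^d$,
\[
\E\,e(w_S)\le 2e(u)+\frac{16\,e(x_0)+12L\|x_0-u\|^2/n}{(S+4)^2}.
\]
The same bound holds if $g$ is replaced by $\nabla F(x)$.
\end{lem}
\begin{proof}
Consider one iteration, with $w=w_s$ and new values $y^+,z^+$. We have $y^+-x=\theta(z^+-z)$ and $\theta g=3L\theta^2(z-z^+)$. Smoothness and Young's inequality give
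\begin{align*}
F(y^+)&\le F(x)+\theta\langle g,z^+-z\rangle+\tfrac{3L\theta^2}{2}\|z^+-z\|^2+\tfrac1{4L}\|g-\nabla F(x)\|^2\\
&=F(x)+\theta\langle g,u-z\rangle+\tfrac{3L\theta^2}{2}\big(\|z-u\|^2-\|z^+-u\|^2\big)+\tfrac1{4L}\|g-\nabla F(x)\|^2 .
\end{align*}
Conditionally on the past, $\E g=\nabla F(x)$ and
\[
\E\|g-\nabla F(x)\|^2\le\frac1m\sum_i\|\nabla F_i(x)-\nabla F_i(w)\|^2\le2L\big(F(w)-F(x)-\langle\nabla F(x),w-x\rangle\big).
\]
Also $\theta(u-z)+\frac12(x-w)=\theta(u-x)+(\frac12-\theta)(y-x)$. Convexity now yields
\begin{equation}\label{onestep}
\E\,e(y^+)\le\theta e(u)+(\tfrac12-\theta)e(y)+\tfrac12e(w)+\tfrac{3L\theta^2}{2}\big(\|z-u\|^2-\E\|z^+-u\|^2\big).
\end{equation}

Put $a_s=(s+4)/2$. Let $Y_s$ be the sum of $\E\,e(y^+)$ over epoch $s$, and let $Y_{-1}=ne(x_0)$. Let $b_s$ and $Z_s$ be the values of $\E\,e(y)$ and $\frac{3L}2\E\|z-u\|^2$ at the start of epoch $s$. Then $n\E\,e(w_s)\le Y_{s-1}$ and $0\le b_{s+1}\le Y_s$. Define
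\[
\Phi_s=\tfrac12a_s^2Y_{s-1}+(\tfrac12a_s^2-a_s)b_s+Z_s .
\]
Summing \eqref{onestep} over the epoch and multiplying by $a_s^2$, we get
\[
(\tfrac12a_s^2+a_s)Y_s+(\tfrac12a_s^2-a_s)b_{s+1}+Z_{s+1}\le\Phi_s+na_se(u).
\]
The left side exceeds $\Phi_{s+1}$ by $(\frac{a_s}2-\frac18)Y_s-(\frac{a_s}2-\frac38)b_{s+1}\ge0$. Since $\sum_{s<S}a_s\le a_S^2$, it follows that
\[
\tfrac n2a_S^2\,\E\,e(w_S)\le\Phi_S\le 2ne(x_0)+\tfrac{3L}2\|x_0-u\|^2+na_S^2e(u).
\]
Dividing by $na_S^2/2$ gives the claim.
\end{proof}

\subsection{The upper bound in Theorem \ref{main}}
We begin with $M$ steps $\xi_{j+1}=\xi_j-\eta\nabla f_{i_j}(\xi_j)$ from $\xi_0=0$, with uniformly random $i_j$ and $\eta=R/(D\sqrt M)$. Each step takes one flood and satisfies
\[
\E\|\xi_{j+1}-x^*\|^2\le\E\|\xi_j-x^*\|^2-2\eta\,\E(f(\xi_j)-f^*)+R^2/M .
\]
Hence the average $x_0$ of $\xi_0,\dots,\xi_{M-1}$ obeys
\begin{equation}\label{warm}
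\E f(x_0)-f^*\le DR/\sqrt M,\qquad \E\|x_0-x^*\|^2\le2R^2 .
\end{equation}
If $Q^2\le n$, we take $M=\lceil4Q^2\rceil$ and output $x_0$. The cost is $O(Q^2)$.

If $Q^2>n$, we take $M=n$ and run Algorithm \ref{opt} from $x_0$ on the Moreau envelopes
\[
F_i(x)=\min_y\Big\{f_i(y)+\frac L2\|y-x\|^2\Big\},\qquad L=\frac{6D^2}{\varepsilon}.
\]
These are convex, their gradients are $L$-Lipschitz and are computed by a proximal step, and $f_i-\varepsilon/12\le F_i\le f_i$. So $e=F-f^*+\varepsilon/12$ satisfies $f-f^*\le e\le f-f^*+\varepsilon/12$. Lemma \ref{kat} with $u=x^*$ and \eqref{warm} give
\[
\E f(w_S)-f^*\le\frac\varepsilon4+\varepsilon\,\frac{16Q/\sqrt n+144Q^2/n}{S^2}\le\frac\varepsilon2
\qquad\text{for } S=\lceil26Q/\sqrt n\rceil .
\]
The cost is $O(nS)=O(\sqrt nQ)$. In both cases the cost is $O(\min\{Q^2,\sqrt\sigma Q\})$, as required. \qed

There is also a deterministic version, with $x_0=0$, $n=1$ and $g=\nabla F(x)$. Since $e(0)\le DR+\varepsilon/12$, Lemma \ref{kat} shows that
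\begin{equation}\label{det}
\text{$O(Q)$ exact sums suffice for accuracy $\varepsilon$.}
\end{equation}

\subsection{The upper bound in Theorem \ref{strong}}
Take $F_i=f_i$, $e=f-f^*$ and $u=x^*$. Since $\|x_0-x^*\|^2\le2e(x_0)/\mu$, Lemma \ref{kat} with $S=\lceil\sqrt{32+48\kappa/n}\rceil$ gives $\E\,e(w_S)\le e(x_0)/2$. Such a run costs $O(n+\sqrt{n\kappa})$ triggers. We start from $e(0)\le LR^2/2$ and make $\lceil\log(LR^2/\varepsilon)\rceil$ consecutive runs. The bound follows because $LR^2/\varepsilon\le(\mu R^2/\varepsilon)^2$. \qed

\section{Lower bounds on the number of triggers}
In this section the seed is fixed, so the algorithm is deterministic. We extend its rules arbitrarily to histories that never occur.

The plan is to hide many groups of agents behind single agents that are slow to trigger. If no slow agent can be found for some group, we show that group to a large audience, all of which then triggers. The difficulty is that a group could detect the audience through its out-degrees or through feedback, and could signal this by silence. The construction makes every such detection expensive.

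\subsection{A family of graphs}
Let $q=\lfloor\sqrt{m/8}\rfloor\ge4$, so that $8q^2\le m\le25q^2/2$. A \emph{line} is a list of agents, each with an edge to the next. We divide the agents as follows.
\begin{itemize}
\item There are $q$ \emph{groups} of $5q$ agents. Group $a$ consists of \emph{outlets} $o_{a,1},\dots,o_{a,q}$ and two lines $P_{a,0},P_{a,1}$ of $2q$ agents each. The last agent of each line has an edge to every outlet of the group.
\item The \emph{pool} has $q^2$ agents, arranged in $q$ columns of size $q$.
\item The \emph{trunk} is a line formed by the other $m-6q^2\ge2q^2$ agents. Its last agent, the \emph{hub}, has an edge to every pool agent and to the first agent of every $P_{a,b}$.
\end{itemize}
These edges are permanent. At each step a pool agent is \emph{idle}, or the \emph{gate} of a group, or \emph{retired} to a group. Idle agents and gates have one edge, to the first agent of the trunk. An agent retired to group $a$ has one edge, to the first agent of $P_{a,0}$. Finally, at each step every group $a$ is in one of the following modes.
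\begin{itemize}
\item \emph{Closed mode $(b,v)$}, where $b\in\{0,1\}$ and $v$ is the only gate of the group. Every outlet has edges to the first $q$ agents of $P_{a,b}$, with one exception. If $v$ lies in column $j$, then $o_{a,j}$ points to $v$ in place of the first agent of $P_{a,b}$.
\item \emph{Open mode}. The group has no gate, and some idle agents are named \emph{listeners}. The outlet $o_{a,j}$ has edges to the listeners in column $j$, and to as many of the first $q$ trunk agents as it needs to have $q$ edges.
\end{itemize}
The out-degree of each agent is the same in all these graphs. As long as some pool agent is idle, the graph is strongly connected. Indeed, the hub reaches the groups and the pool, and through an idle agent the trunk. Conversely, every group reaches the trunk through its gate or, if it is open, through each outlet.

The members of group $a$ all receive the same convex cost $g_a$. Every other agent receives $\frac\mu2\|x\|^2$ with $\mu\ge0$, whose gradient preserves all subspaces. For a subspace $U$, let $\cl_a(U)$ be the smallest subspace that contains $U$ and is mapped into itself by $\nabla g_a$. A set has \emph{depth at most $\Delta$} if it lies in $\cl_{a_p}(\cdots\cl_{a_1}(\{0\})\cdots)$ for some $p\le\Delta$ and some $a_1,\dots,a_p$. Our goal is the following statement.

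\begin{prop}\label{depth}
For every algorithm and all $g_1,\dots,g_q$, there is a sequence of strongly connected graphs of the above form on which $\M_i(t)$ has depth at most $225N(t)+2$ for all $i$ and $t$.
\end{prop}

We build the sequence in phases. Consider an execution up to a time $s$ at which the pool has no gates and at least $q^2/2+2q$ idle agents. A \emph{schedule} of length $T\ge0$ specifies the modes for the steps $s,\dots,s+T-1$. It is \emph{legal} if the following hold.
\begin{itemize}
\item[(L1)] Each gate is taken from the idle agents, serves one group for an interval of steps, and is then retired to that group. There are no other changes of role.
\item[(L2)] An agent that triggers while it is a gate is not a gate at the next step.
\item[(L3)] At most $2q$ gates are used, and at most one group is ever open.
\end{itemize}
The agents \emph{attached} to group $a$ are its members, its gate and the agents retired to it. A time $t$ is \emph{$U$-safe} if $\M_i(t)\subseteq\cl_a(U)$ whenever $i$ is attached to a group $a$, and $\M_i(t)\subseteq U$ for all other $i$.

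\begin{lem}\label{safe}
Let $s$ be $U$-safe, and consider a legal schedule that opens no group other than $a$. Then all times from $s$ to its end are $U'$-safe, where $U'=\cl_a(U)$.
\end{lem}
\begin{proof}
Time $s$ is $U'$-safe, and we use induction on time. The agents attached to a group read only each other and the hub, so their condition is preserved. An unattached agent reads only unattached agents, gates, and outlets of group $a$. By (L2), a gate still displays what it displayed when it was taken from the idle agents, so its vectors lie in $U'$. The outlets of group $a$ display vectors in $\cl_a(U')=U'$.
\end{proof}

The next lemma says that even silence cannot carry information along a line cheaply.

\begin{lem}\label{line}
Consider two runs that agree up to time $r$. Let $w_1,\dots,w_\ell$ be agents such that each $w_j$ with $j\ge2$ reads only itself and $w_{j-1}$. If in each run these agents trigger fewer than $\ell/2$ times in total during the steps $r,\dots,t-1$, then $\hat x_{w_\ell}(t)$ is the same in both runs.
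\end{lem}
\begin{proof}
Some $w_j$ triggers in neither run, so its registers in the two runs agree up to time $t$. The out-degrees are fixed. Hence the same is true of $w_{j+1},\dots,w_\ell$ in turn.
\end{proof}

\begin{lem}\label{force}
Either some legal schedule contains at least $q^2/2$ triggers, or there are legal schedules of every length.
\end{lem}
\begin{proof}
Suppose that every legal schedule has fewer than $q^2/2$ triggers, and that the largest length of a legal schedule is $T^*<\infty$. Put $s^*=s+T^*$.

\emph{Step 1: removing the feedback through the trunk.} Apply Lemma \ref{line} to the last $q^2$ trunk agents. It gives values $h(s),\dots,h(s^*)$ such that, under any legal schedule of length $T$, the hub displays $h(t)$ for $s\le t\le s+T$.

We \emph{simulate} a schedule by running only the agents outside the trunk, and giving them $h(t)$ in place of the hub's register. This is possible through step $s^*$. If a schedule satisfies (L1)--(L3) in simulation, then it is legal, and the simulation equals the true execution outside the trunk. This follows by induction: once the part before step $t$ is known to be legal, the hub really displays $h(t)$ at step $t$.

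It therefore suffices to find a simulated schedule satisfying (L1)--(L3) that includes step $s^*$ or has at least $q^2/2$ triggers. In a simulation, different groups do not influence each other, and an idle agent that is not a listener reads only itself and $h$.

\emph{Step 2: a gate cannot tell whether it is a listener.} Suppose that group $a$ needs a new gate at step $r$. For each idle agent $v$, consider three simulated runs from step $r$ on. In them the group is held in mode $(0,v)$, in mode $(1,v)$, or in open mode with $v$ among the listeners. The choice of the other listeners affects neither the group nor $v$.

Let $T(v)\le s^*$ be the first step at which one of the following happens in at least one of the two closed runs:
\begin{itemize}
\item[(a)] the number of triggers by members of the group, counted from step $r$, is at least $q/2$;
\item[(b)] $v$ triggers.
\end{itemize}
Put $T(v)=\infty$ if there is no such step. We claim that $v$ acts identically in all three runs through step $\min\{T(v),s^*\}$.

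Before step $T(v)$, the group triggers fewer than $q/2$ times in each closed run. Apply Lemma \ref{line} to the last $q$ agents of $P_{a,b}$. It shows that the last agent of $P_{a,b}$ has the same register in the two closed runs up to time $\min\{T(v),s^*\}$. Next, $P_{a,b}$ receives no edge from the outlets in the open run or in the run $(1-b,v)$. In both it is fed only by the hub and by retired agents, so it evolves identically in these two runs. This holds for $b=0$ and for $b=1$.

Thus the last agents of both lines display the same values in all three runs. They are the only other agents read by the outlets, so the outlets also agree in all three runs. Besides itself, $v$ reads only the hub and the outlet of its column. This proves the claim.

\emph{Step 3: choosing the gate.} If (a) happens at step $T(v)$ in the run $(b,v)$ for some $v$ and $b$, we use that mode for the steps $r,\dots,T(v)$. We call this segment \emph{paid}. It contains at least $q/2$ triggers by members of the group.

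Otherwise we take $v$ with the largest $T(v)$, and use mode $(0,v)$ through step $\min\{T(v),s^*\}$. If $T(v)<\infty$, we call this segment \emph{unpaid}. In that case every candidate $v'$ has $T(v')\le T(v)$, and (b) happens at step $T(v')$. By Step 2,
\begin{equation}\label{all}
\text{every candidate would trigger by step $T(v)$ as a listener, if the group were opened at step $r$.}
\end{equation}
In all cases the gate does not trigger before the last step of its segment, so (L2) holds.

\emph{Step 4: the contradiction.} Start a segment for every group at step $s$, and start a new one for a group whenever its segment has ended. Simultaneous choices are made in the order of the groups. Stop after the first step $t^*$ at which $t^*=s^*$, or at least $q$ paid segments have ended, or an unpaid segment ends. Fewer than $q$ segments end before step $t^*$, so fewer than $2q$ gates are used. By Step 1 the schedule is legal.

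If $t^*=s^*$, its length is $T^*+1$, which is impossible. If $q$ paid segments have ended, it has at least $q^2/2$ triggers, which is also impossible. So an unpaid segment of some group $a$ occupies steps $r,\dots,t^*$.

Replace this segment by open mode, and keep all other modes. As listeners take the agents that were idle throughout the original schedule. There are at least $q^2/2$ of them, and each was a candidate at step $r$. The simulation of the other groups and their gates does not change, so the new schedule is legal. By \eqref{all} every listener triggers, and we again have a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{depth}]
At time $0$ we let the whole pool be idle. This time is $U$-safe for $U=\{0\}$. In each phase we apply Lemma \ref{force}. In its first case we run the schedule that it provides, and then retire the current gates. In its second case K\"onig's lemma gives an infinite schedule with legal initial parts, and we run it forever. By Lemma \ref{safe}, a phase replaces $U$ by $\cl_a(U)$ for one $a$.

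A phase retires at most $2q$ agents. Starting from an idle pool, we can therefore run $\lfloor q/4\rfloor\ge q/8$ phases, each beginning with at least $q^2/2+2q$ idle agents. After these phases we replace $U$ by $\cl_q(\cdots\cl_1(U)\cdots)$. The new space contains every $\M_i$, so we may declare the whole pool idle and continue.

Suppose that $p$ phases are complete at time $t$. Then $mN(t)\ge pq^2/2$, so $p\le25N(t)$. Counting the current phase, $U$ results from at most $p+1+8p$ closures. Every $\M_i(t)$ lies in some $\cl_a(U)$, and so has depth at most $9p+2\le225N(t)+2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{average}]
Give $\mathbf e_a\in\R^q$ to the members of group $a$, and zero to all other agents. Then $\cl_a(U)=U+\R\mathbf e_a$, and the sum has $q$ nonzero coordinates. An agent can hold the sum only when $225N(t)+2\ge q$.
\end{proof}

\subsection{The lower bound in Theorem \ref{main}}
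We use $k$ parallel chains of length $\ell$, as in \cite{WS,LZ}, where $1\le k\le q/2$. Write $x=(x_{c,j})\in\R^{k\ell}$ with $1\le c\le k$ and $1\le j\le\ell$, and let $x_{c,0}$ stand for a constant $\xi>0$. For an even, convex, differentiable $\psi$ and $b\in\{0,1\}$, put
\[
g_{c,b}(x)=\frac\mu2\|x\|^2+\sum_{\substack{0\le j<\ell\\ j\equiv b\ ({\rm mod}\ 2)}}\psi(x_{c,j+1}-x_{c,j}).
\]
Give each of these $2k$ functions to $\lfloor q/(2k)\rfloor$ groups, and give $\frac\mu2\|x\|^2$ to the remaining groups. Then
\begin{equation}\label{hard}
f(x)=\frac\mu2\|x\|^2+\omega\sum_{c=1}^k\sum_{j=0}^{\ell-1}\psi(x_{c,j+1}-x_{c,j}),\qquad
\omega=\frac{5q}m\Big\lfloor\frac q{2k}\Big\rfloor\ge\frac1{10k}.
\end{equation}

\begin{lem}\label{chain}
If $x$ has depth at most $\Delta$, there are integers $n_c\ge0$ with $\sum_cn_c\le\Delta$ such that $x_{c,j}=0$ for all $j>n_c$.
\end{lem}
\begin{proof}
Let $W$ be the subspace defined by $x_{c,j}=0$ for all $c$ and $j>n_c$. Since $\psi'(0)=0$, the gradient of $g_{c,b}$ preserves $W$ unless $n_c<\ell$ and $n_c\equiv b \pmod 2$. In that case it preserves the subspace obtained by increasing $n_c$ by one. So each closure increases $\sum_cn_c$ by at most one.
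\end{proof}

For $Q<80$ the lower bound is trivial if $c_0$ is small. For $Q\ge80$, take $\mu=0$ and
\[
k=\Big\lfloor\min\Big\{\frac q2,\Big(\frac Q{80}\Big)^2\Big\}\Big\rfloor,\quad
\ell=\Big\lfloor\frac Q{80\sqrt k}\Big\rfloor,\quad
\xi=\frac R{\sqrt{k\ell}},\quad
\psi(u)=\frac D{\sqrt\ell}\big(\sqrt{u^2+\nu^2}-\nu\big),\quad \nu=\frac\xi{2\ell}.
\]
Each of the $\ell$ coordinates of chain $c$ occurs in at most one term of $g_{c,b}$, so $\|\nabla g_{c,b}\|\le D$. The point $\xi\mathbf 1$ is a minimizer of norm $R$, and $f^*=0$.

Let $x$ have depth at most $k\ell/2$. By Lemma \ref{chain}, at least $k/2$ chains have $x_{c,\ell}=0$. Along such a chain the increments add up to $-\xi$, so its terms add up to at least $D(\xi-\ell\nu)/\sqrt\ell$. Hence
\begin{equation}\label{gap}
f(x)-f^*\ge\frac1{10k}\cdot\frac k2\cdot\frac{D\xi}{2\sqrt\ell}=\frac{DR}{40\ell\sqrt k}\ge2\varepsilon .
\end{equation}
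On the sequence of Proposition \ref{depth}, an agent can therefore reach accuracy $\varepsilon$ only when
\[
225N(t)+2>k\ell/2\ge\sqrt k\,Q/320 .
\]
Since $k\ge\frac12\min\{q/2,(Q/80)^2\}$ and $q^2\ge2m/25$, the bound follows. \qed

\subsection{The lower bound in Theorem \ref{strong}}
Take $k=\lfloor q/2\rfloor$ and $\psi(u)=(L-\mu)u^2/4$. The terms of $g_{c,b}$ involve disjoint coordinates, so Assumption \ref{smooth} holds. Define $\gamma>0$ by $2\cosh\gamma-2=2/(\omega(\kappa-1))$. Then $\gamma^2\le20k/(\kappa-1)$. Put
\[
\Delta_0=\frac k{2\gamma}\ln\frac{\mu R^2}{4\varepsilon},\qquad \ell=\lceil2\Delta_0\rceil .
\]
The minimizer of \eqref{hard} is $x^*_{c,j}=u_j$, where $u_{j-1}+u_{j+1}=2u_j\cosh\gamma$, $u_0=\xi$ and $u_{\ell+1}=u_\ell$. Thus $u_j$ is proportional to $\cosh(\gamma(\ell+\frac12-j))$. Choose $\xi$ so that $\|x^*\|=R$. The $u_j$ decrease and satisfy $u_{j+p}\ge e^{-\gamma p}u_j$. For $p\le\ell/2$ this gives
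\[
\sum_{j=p+1}^\ell u_j^2\ge e^{-2\gamma p}\sum_{j=1}^{\ell-p}u_j^2\ge e^{-2\gamma p}\frac{R^2}{2k}.
\]
If $x$ has depth at most $\Delta<\Delta_0$, then Lemma \ref{chain} and Jensen's inequality imply
\[
f(x)-f^*\ge\frac\mu2\|x-x^*\|^2\ge\frac{\mu R^2}{4k}\sum_ce^{-2\gamma n_c}\ge\frac{\mu R^2}4e^{-2\gamma\Delta/k}>\varepsilon .
\]
On the sequence of Proposition \ref{depth}, accuracy $\varepsilon$ therefore requires
\[
225N(t)+2\ge\Delta_0\ge\sqrt{\frac{k(\kappa-1)}{80}}\,\ln\frac{\mu R^2}{4\varepsilon}.
\]
The bound follows, since $\kappa\ge2$ and $\mu R^2/\varepsilon\ge16$. \qed

\subsection{Proof of Proposition \ref{compare}}
For the upper bounds, let every agent trigger once per round. In Algorithm \ref{sum}, exchange the records by running line \ref{spread} for $m$ rounds, omit the sweeps, and continue until $|A|=1$. A sum then takes $O(m\log m)$ rounds, and \eqref{det} gives the first upper bound. Repeating each announcement $B$ times gives the second.

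For the lower bounds, use the costs from the proof of Theorem \ref{main} with $k=1$ and $\ell=\lfloor Q/80\rfloor$. Give $g_{1,0}$ and $g_{1,1}$ to two groups, numbered $0$ and $1$, of $\lfloor m/3\rfloor$ agents each. The other agents have cost zero and are called relays. Now $\omega\ge1/10$, so \eqref{gap} shows that depth more than $Q/320$ is needed.

We proceed in passes, starting with $U=\{0\}$ and $b=0$. At the start of a pass, $\cl_{1-b}(U)=U$ and a set $W$ consists of group $b$. The spaces $\M_i$ lie in $\cl_b(U)$ on $W$ and in $U$ elsewhere. The relays join $W$ one at a time, as described below. When all have joined, we replace $U$ by $\cl_b(U)$ and $b$ by $1-b$. After $p$ complete passes all depths are at most $p+1$, so at least $Q/640$ complete passes are needed.

In the time-triggered case, let $v$ be the relay outside $W$ whose next trigger comes last, or never. Use a directed Hamiltonian cycle in which $W$ is consecutive and is followed by $v$. Keep it until $v$ triggers, and then add $v$ to $W$. Until then only vectors of $U$ pass beyond $v$, and by then every relay outside $W$ has triggered. There are at least $m/3$ relays, so a pass costs at least $m^2/18$ triggers.

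In the volatile case, consider one window. At the first step at which some agent of $W$ has an empty register, use a Hamiltonian cycle that leaves $W$ only from that agent. If there is no such step, use at the last step a Hamiltonian cycle that leaves $W$ only toward one relay, and add that relay to $W$. At all other steps use separate cycles on $W$ and its complement. Assumption \ref{graph} holds, and each relay that joins $W$ costs at least $\lfloor m/3\rfloor B$ triggers. So a pass costs at least $m^2B/12$ triggers.

Multiplying by the number of passes and dividing by $m$ gives both lower bounds. \qed

\section{Conclusion}
We determined, up to a factor $(\log m)^{3/4}$, how many triggers are needed for convex optimization on uniformly strongly connected directed graphs. At high accuracy the number per agent grows like the fourth root of the number of agents, and it does not depend on the connectivity window. The exponent arises because an exact sum costs about $\sqrt m$ floods, and variance reduction takes a further square root.

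The optimal algorithm is not a tuned gradient-push method. It uses labels, the values of $m$ and $B$, exact arithmetic, proximal steps and long headers, and we do not know whether short headers suffice. It is also randomized. For deterministic algorithms and $Q\ge m^{1/4}$, Theorem \ref{main} and \eqref{det} place the optimum only between the orders $m^{1/4}Q$ and $\sigma Q$. Finally, the lower bounds use the span condition and let the graph sequence depend on the seed. Whether randomized algorithms can do better against sequences chosen independently of the seed remains open.

\end{document}
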